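# A SHORT PROOF OF THE CHO–KANG CONVERGENCE THEOREM FOR NONEXPANSIVE MAPPINGS AND INVERSE-STRONGLY MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong convergence theorem of Cho and Kang for a viscosity iteration in a Hilbert space. The iteration involves a sequence of nonexpansive mappings and two inverse-strongly monotone mappings having a common solution. We assume that the step sizes stay away from the ends of their admissible intervals, and that the viscosity weights have divergent sum and are negligible relative to the weights of the operator term. The hypotheses of Cho and Kang imply these conditions. The proof shows that every sufficiently late step either contracts the distance to the limit or ends in a prescribed small ball. It needs no preliminary boundedness or asymptotic regularity step, no limit $W$-mapping and no auxiliary lemma on real sequences.

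*Key Words:* Viscosity approximation, $W$-mapping, inverse-strongly monotone mapping, variational inequality.

*Mathematics Subject Classification:* 47H05, 47H09, 47J25.

## 1. Introduction and preliminaries

In what follows, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\rightharpoonup$ denotes weak convergence. For $D:K\to H$, we write $VI(K,D)$ for the set of all $z\in K$ satisfying the variational inequality

$$\langle Dz,p-z\rangle\ge 0,\quad \forall p\in K. \tag{1.1}$$

The metric projection $P_K$ is nonexpansive, and $y=P_Kx$ is the only point of $K$ with $\langle x-y,p-y\rangle\le0$ for all $p\in K$. We use the following terminology.

(1) $D:K\to H$ is *monotone* if $\langle Dx-Dy,x-y\rangle\ge0$ for all $x,y\in K$. It is *$\mu$-inverse-strongly monotone*, where $\mu>0$, if

$$\langle Dx-Dy,x-y\rangle\ge\mu\|Dx-Dy\|^2,\quad\forall x,y\in K.$$

Such a mapping is monotone and $(1/\mu)$-Lipschitz.

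(2) $T:K\to K$ is *nonexpansive* if it is $1$-Lipschitz. In that case $I-T$ is monotone and continuous.

(3) $f:K\to K$ is a *contraction with coefficient* $\alpha\in(0,1)$ if it is $\alpha$-Lipschitz.

The set $F(T)$ of fixed points of any $T:K\to K$ satisfies

$$F(T)=VI(K,I-T). \tag{1.2}$$

One inclusion is trivial, and the other follows by taking $p=Tz$ in (1.1).

For a nonexpansive $T$ and an inverse-strongly monotone $A$, Takahashi and Toyoda [17] approximated points of $F(T)\cap VI(K,A)$ weakly, and Iiduka and Takahashi [8] did so strongly. Using Moudafi's viscosity method [11], Chen et al. [5] treated the process

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)TP_K(I-\lambda_nA)x_n,$$

while Yao and Yao [19] studied a scheme with two projected steps.

For nonexpansive mappings $T_1,T_2,\ldots:K\to K$ and weights $t_1,t_2,\ldots\in(0,1)$, the mappings $W_n$ of Shimoji and Takahashi [13] are given by

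$$U_{n,n+1}=I,\qquad U_{n,k}=t_kT_kU_{n,k+1}+(1-t_k)I\quad(k=n,\ldots,1),\qquad W_n=U_{n,1}. \tag{1.3}$$

Let $A$ and $B$ be $\mu_1$- and $\mu_2$-inverse-strongly monotone, respectively, and let $f$ be a contraction. Cho and Kang [6] considered the process

$$\begin{cases}x_1\in K,\\ y_n=P_K(I-\eta_nB)x_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nP_K(I-\lambda_nA)y_n,\quad n\ge1.\end{cases} \tag{1.4}$$

Their main theorem asserts strong convergence to a point of

$$F=\bigcap_{k=1}^\infty F(T_k)\cap VI(K,A)\cap VI(K,B),$$

provided that $F\neq\emptyset$, $\sup_kt_k<1$ and

- (C1) $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\alpha_n+\beta_n+\gamma_n=1$;
- (C2) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C3) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;
- (C4) $\lambda_{n+1}-\lambda_n\to0$ and $\eta_{n+1}-\eta_n\to0$;
- (C5) $\lambda_n,\eta_n\in[u,v]$, where $0<u<v<2\min\{\mu_1,\mu_2\}$.

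In [6] the weights in (1.3) are also called $\gamma_k$. We allow $t_k=\gamma_k$ as well as an independent choice. The proof in [6] relies on Suzuki's lemma [15], the limit mapping $W=\lim_nW_n$, a maximal monotone extension, Opial's property and Xu's lemma [18].

Later work offers shorter routes. Maingé [9] introduced a two-case argument that examines the indices at which the error increases; see [7, 12] and [3, Lemma 3.1] for related lemmas on sequences. Aoyama and Kohsaka [1] and Aoyama and Toyoda [2] obtained abstract viscosity theorems, whose hypotheses must then be verified for the mappings at hand. The closest argument known to us is that of Sulaver [14], for a related scheme with constant step sizes. It avoids the limit mapping $W$ by means of a descent inequality for $W_n$. It also uses averagedness of the projected steps, the demiclosedness principle, a boundedness step and the two-case argument.

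Our aim is to prove the theorem of [6] with less than this. We keep the descent inequality for $W_n$ and make two simplifications.

First, we look only at the steps that neither contract the error by a prescribed factor nor end near the limit. At such steps the single inequality (2.4) gives boundedness, vanishing residuals and the final contradiction. This modification of Maingé's idea removes the boundedness step, the two cases and the lemmas on sequences.

Second, we use one estimate for a projected step, valid at every test point. At a solution it gives descent, and at an arbitrary point it identifies weak limits. Varying step sizes then need no separate treatment, and we never have to show that $P_K(I-\lambda A)$ is nonexpansive.

Apart from elementary Hilbert space facts and Banach's contraction principle, we use only the next three lemmas. They are known, and we include their proofs.

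**Lemma 1.1.** (Minty [10]) *If $D:K\to H$ is monotone and continuous, then*

$$VI(K,D)=\{z\in K:\langle Dp,z-p\rangle\le0\ \text{ for all }p\in K\}.$$

*In particular, $VI(K,D)$ is closed and convex.*

*Proof.* If $z\in VI(K,D)$, then $\langle Dp,p-z\rangle\ge\langle Dz,p-z\rangle\ge0$ for $p\in K$. For the converse, take $p=z+s(y-z)$ with $y\in K$ and $0<s<1$, divide by $s$, and let $s\to0$. ∎

The next estimate is familiar from forward-backward splitting; compare Svaiter [16].

**Lemma 1.2.** *Let $D:K\to H$ be $\mu$-inverse-strongly monotone, $\lambda>0$, $x\in K$ and $y=P_K(x-\lambda Dx)$. Then, for every $p\in K$,*

$$2\lambda\langle Dp,y-p\rangle+\Big(1-\frac{\lambda}{2\mu}\Big)\|x-y\|^2\le\|x-p\|^2-\|y-p\|^2.$$

*Proof.* The characterization of $P_K$ gives

$$2\lambda\langle Dx,y-p\rangle\le2\langle x-y,y-p\rangle=\|x-p\|^2-\|y-p\|^2-\|x-y\|^2.$$

Writing $y-p=(x-p)-(x-y)$, we also have

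$$\langle Dx-Dp,y-p\rangle\ge\mu\|Dx-Dp\|^2-\|Dx-Dp\|\|x-y\|\ge-\frac1{4\mu}\|x-y\|^2.$$

The two inequalities together give the claim. ∎

**Lemma 1.3.** (Sulaver [14, Theorem 3.1]) *Let $W_n$ be as in (1.3), $q\in\bigcap_kF(T_k)$ and $x\in K$. Then*

$$\sum_{k=1}^nt_1\cdots t_k(1-t_k)\|T_kU_{n,k+1}x-x\|^2\le\|x-q\|^2-\|W_nx-q\|^2.$$

*Proof.* Put $\delta_k=\|x-q\|^2-\|U_{n,k}x-q\|^2$. The identity

$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2$$

and the inequality $\|T_kU_{n,k+1}x-q\|\le\|U_{n,k+1}x-q\|$ yield

$$t_k(1-t_k)\|T_kU_{n,k+1}x-x\|^2\le\delta_k-t_k\delta_{k+1}.$$

Multiply by $t_1\cdots t_{k-1}$, sum over $k=1,\ldots,n$, and use $\delta_{n+1}=0$. ∎

## 2. Main results

We state the theorem under the conditions that the proof actually uses.

**Theorem 2.1.** *Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A,B:K\to H$ be $\mu_1$- and $\mu_2$-inverse-strongly monotone, respectively, let $T_1,T_2,\ldots:K\to K$ be nonexpansive, and let $f:K\to K$ be a contraction with coefficient $\alpha\in(0,1)$. Suppose that $F=\bigcap_kF(T_k)\cap VI(K,A)\cap VI(K,B)$ is nonempty. Define $\{x_n\}$ by (1.3) and (1.4), where $t_k\in(0,1)$ and*

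(a) *$\alpha_n,\gamma_n>0$, $\beta_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$;*

(b) *$\sum_n\alpha_n=\infty$ and $\alpha_n/\gamma_n\to0$;*

(c) *$0<\inf_n\lambda_n\le\sup_n\lambda_n<2\mu_1$ and $0<\inf_n\eta_n\le\sup_n\eta_n<2\mu_2$.*

*Then $\{x_n\}$ converges strongly to the unique point $x^*\in F$ with $x^*=P_Ff(x^*)$, and*

$$\langle f(x^*)-x^*,p-x^*\rangle\le0,\quad\forall p\in F. \tag{2.1}$$

*Proof.* By (1.2) and Lemma 1.1, $F$ is closed and convex. Hence the contraction $P_Ff$ has a unique fixed point $x^*$, and (2.1) is the characterization of the projection. Put $h=f(x^*)-x^*$, $\kappa=(1-\alpha)/2$ and

$$\rho_n=P_K(I-\lambda_nA)y_n,\qquad r_n=\|x_n-x^*\|,\qquad s_n=\|W_n\rho_n-x^*\|,$$

and let $e_{n,k}=\|T_kU_{n,k+1}\rho_n-\rho_n\|$ for $k\le n$.

First, we estimate one step. Apply Lemma 1.2 to both projected steps with $p=x^*$; the inner products are nonnegative because $x^*\in F$. Adding these two inequalities and Lemma 1.3 at $x=\rho_n$, $q=x^*$, we get

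$$c\|x_n-y_n\|^2+c\|y_n-\rho_n\|^2+\sum_{k=1}^nt_1\cdots t_k(1-t_k)e_{n,k}^2\le r_n^2-s_n^2, \tag{2.2}$$

where $c>0$ is independent of $n$ by (c). In particular, $s_n\le r_n$. Take the inner product of

$$x_{n+1}-x^*=\alpha_n\big(f(x_n)-f(x^*)\big)+\beta_n(x_n-x^*)+\gamma_n(W_n\rho_n-x^*)+\alpha_nh$$

with $x_{n+1}-x^*$. The Cauchy–Schwarz inequality and (a) give

$$r_{n+1}^2\le r_{n+1}\big[(1-2\kappa\alpha_n)r_n-\gamma_n(r_n-s_n)\big]+\alpha_n\langle h,x_{n+1}-x^*\rangle. \tag{2.3}$$

Next, we fix $\varepsilon>0$ and show that the set

$$J=\big\{n:\ r_{n+1}>\max\{\varepsilon,(1-\kappa\alpha_n)r_n\}\big\}$$

is finite. For $n\in J$ we have $r_{n+1}^2>r_{n+1}(1-\kappa\alpha_n)r_n$, so (2.3) yields

$$r_{n+1}\Big[\kappa r_n+\frac{\gamma_n}{\alpha_n}(r_n-s_n)\Big]\le\langle h,x_{n+1}-x^*\rangle\le\|h\|\,r_{n+1}. \tag{2.4}$$

Both terms in the bracket are nonnegative and $r_{n+1}>0$. Hence $r_n\le\|h\|/\kappa$ and $r_n-s_n\le\|h\|\alpha_n/\gamma_n$ for $n\in J$.

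Suppose that $J$ is infinite, and take all limits along $J$. Then $\{x_n\}_{n\in J}$ is bounded, and $r_n^2-s_n^2\to0$ by (b). By (2.2),

$$x_n-y_n\to0,\qquad y_n-\rho_n\to0,\qquad e_{n,k}\to0\quad\text{for each fixed }k.$$

Since $\|U_{n,k}\rho_n-\rho_n\|=t_ke_{n,k}$, we obtain $W_n\rho_n-\rho_n\to0$ and, as in [14],

$$\|T_k\rho_n-\rho_n\|\le\|\rho_n-U_{n,k+1}\rho_n\|+e_{n,k}\to0\quad\text{for each fixed }k.$$

Moreover, $\alpha_n\le\alpha_n/\gamma_n\to0$, so

$$x_{n+1}-x_n=\alpha_n\big(f(x_n)-x_n\big)+\gamma_n(W_n\rho_n-x_n)\to0.$$

Passing to an infinite subset of $J$, we may assume that $x_n\rightharpoonup z\in K$. Then $y_n$, $\rho_n$ and $x_{n+1}$ also converge weakly to $z$. For every $p\in K$, Lemma 1.2 and the monotonicity of $I-T_k$ give

$$\begin{aligned}
2\eta_n\langle Bp,y_n-p\rangle&\le\|x_n-p\|^2-\|y_n-p\|^2\to0,\\
2\lambda_n\langle Ap,\rho_n-p\rangle&\le\|y_n-p\|^2-\|\rho_n-p\|^2\to0,\\
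\langle p-T_kp,\rho_n-p\rangle&\le\langle\rho_n-T_k\rho_n,\rho_n-p\rangle\to0.
\end{aligned}$$

The step sizes are bounded away from zero, so $\langle Dp,z-p\rangle\le0$ for $D=B$, $A$ and $I-T_k$. By Lemma 1.1 and (1.2), $z\in F$. On the other hand, $r_{n+1}>\varepsilon$ and $r_{n+1}-r_n\to0$, so (2.4) gives

$$\kappa\varepsilon^2\le\liminf\kappa r_nr_{n+1}\le\langle h,z-x^*\rangle.$$

This contradicts (2.1). Thus $J$ is finite.

Finally, choose $N$ larger than every element of $J$. For $n\ge N$ we have $r_{n+1}\le\max\{\varepsilon,(1-\kappa\alpha_n)r_n\}$, and induction gives

$$r_{n+1}\le\max\Big\{\varepsilon,\ r_N\prod_{j=N}^n(1-\kappa\alpha_j)\Big\}.$$

The product tends to zero because $\sum_j\alpha_j=\infty$. Hence $\limsup_nr_n\le\varepsilon$. As $\varepsilon>0$ was arbitrary, $x_n\to x^*$. ∎

**Corollary 2.2.** (Cho and Kang [6, Theorem 2.1]) *Let $K$, $A$, $B$, $T_k$, $t_k$, $f$ and $F\ne\emptyset$ be as in Theorem 2.1, and assume (C1)–(C5). Then the sequence (1.4) converges strongly to $x^*=P_Ff(x^*)$, which satisfies (2.1).*

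*Proof.* Conditions (C1) and (C5) imply (a) and (c). By (C1)–(C3), $\liminf_n\gamma_n=1-\limsup_n\beta_n>0$, so (C2) implies (b). ∎

**Remark 2.3.** Condition (C4), the lower bound in (C3) and the bound $\sup_kt_k<1$ were not used. Relaxations of this kind are known for related schemes [2, 14], and our contribution is the proof. The condition $\alpha_n/\gamma_n\to0$ cannot be replaced by $\alpha_n\to0$. To see this, take $K=H=\mathbb R$, $A=B=0$, $T_k=0$, $f=1$ and $\alpha_n=\gamma_n=1/(n+2)$. Then $F=\{0\}$, but the sequence starting at $x_1=1/(1+t_1)$ is constant.

As in [6], the theorem applies to strict pseudo-contractions. For $k\in[0,1)$, we call $S:K\to K$ a *$k$-strict pseudo-contraction* [4] when

$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in K.$$

Expanding the left side shows that $I-S$ is then $\frac{1-k}{2}$-inverse-strongly monotone.

**Theorem 2.4.** *Let $K$, $T_k$, $t_k$ and $f$ be as in Theorem 2.1, and let $S_i:K\to K$ be a $k_i$-strict pseudo-contraction for $i=1,2$. Suppose that $F=\bigcap_kF(T_k)\cap F(S_1)\cap F(S_2)$ is nonempty and that (a), (b) and (c) hold with $\mu_i=(1-k_i)/2$. Then the sequence defined by*

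$$\begin{cases}x_1\in K,\\ y_n=(1-\eta_n)x_n+\eta_nS_2x_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_n\big((1-\lambda_n)y_n+\lambda_nS_1y_n\big),\quad n\ge1,\end{cases}$$

*converges strongly to the unique point $x^*$ with $x^*=P_Ff(x^*)$.*

*Proof.* Take $A=I-S_1$ and $B=I-S_2$. Since $\lambda_n,\eta_n\in(0,1)$, the mappings $I-\lambda_nA$ and $I-\eta_nB$ send $K$ into $K$, so this process coincides with (1.4). Now apply (1.2) and Theorem 2.1. ∎
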